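# The Bayes Level Is a Critical Point of Quantile-Based Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based discriminant analysis (QuanDA; Tang, Gu and Wang, 2025) handles class imbalance by fitting a linear quantile regression to jittered labels, at a level $\tau$ equal to the majority proportion $\pi_0$. This level reproduces the Bayes rule when the fitted function is unrestricted. We ask what the level does to the linear fit that is actually computed, and find that $\pi_0$ is a critical point. Let the minority proportion $\pi_1$ tend to zero with $(1-\tau)/\pi_1\to c\in(0,\infty)$. For $c>1$, the fit has a limit that is continuous in the class distributions. For $c\le1$, which includes the prescribed level, the specificity tends to zero. The direction is then governed by the extreme tail of the majority class on the side facing away from the minority, and an arbitrarily small contamination can move it anywhere in a half-space. For sparse Gaussian classes in high dimensions, we obtain a sharp threshold for variable selection, which shows that level $\tau$ has efficiency $\exp(-|\operatorname{logit}\tau-\operatorname{logit}\pi_0|)$. The information-theoretic threshold is attained only at $c=1$, so no value of $c$ is both stable and efficient. Integrating the jitter out of the loss and taking $c>1$ achieves both.

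## 1 Introduction

Screening for a rare disease from gene expression profiles is a typical high-dimensional imbalanced problem: thousands of features are recorded, few of them matter, and positive cases are scarce. A linear classifier for such data must select the relevant features, weight them, and place a cut-off.

Tang, Gu and Wang (2025) proposed QuanDA to do all three with one sparse quantile regression. Uniform noise is added to the labels, as Machado and Santos Silva (2005) did for counts, and imbalance enters only through the quantile level. The choice $\tau=\pi_0$, which we call the *Bayes level*, comes from an identity for the true conditional quantile. The accompanying theory follows Belloni and Chernozhukov (2011) and assumes that this quantile is linear. However, a jittered label lies in $[0,2]$, so its quantile cannot be a nonconstant linear function of, say, Gaussian features. The role of the level in the misspecified fit remains to be determined.

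Earlier work on such questions falls into two groups. The first concerns infinite imbalance. Owen (2007) showed that the logistic regression slope converges to the solution of an exponential tilting equation, and Glasserman and Li (2021) extended this to a broad family of fixed losses. Their results do not cover QuanDA, whose loss changes with the imbalance. Nor does extremal quantile regression theory (Chernozhukov, 2005), which assumes a linear quantile model.

The second group concerns recovery of the discriminant direction by a misspecified regression. Slope consistency under elliptical designs is classical (Li and Duan, 1989), and Chang, Park and Yan (2026) determine when imbalance destroys it for support vector machines. In high dimensions, Kolar and Liu (2015) obtained the optimal scaling, up to unspecified constants, for variable selection by the least-squares method of Mai, Zou and Yuan (2012). Exact constants are known in the Gaussian sequence model (Butucea et al., 2018). Comparing nearby quantile levels requires this degree of precision.

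In this paper, we determine the effect of the level on each of the three tasks. There are three main findings. First, the estimator has a phase transition at the Bayes level, and at that level its limit is of a different kind from those of Owen and of Glasserman and Li: it depends only on the class means and the tail exponents of the majority. Second, the Bayes level attains the optimal constant for variable selection, and other levels lose an explicit factor. Third, this loss comes entirely from sampling the jitter and can be removed.

Section 2 gives primal and dual forms of the estimator. Section 3 states the results, and Section 4 evaluates them on the simulation design of Tang et al. Proofs are in the supplementary material.

## 2 Methodology

### 2.1 Background and motivation

We condition on the labels $y_i\in\{0,1\}$. Class $k$ has $n_k$ observations, with $n_1\le n_0$, and we put
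$$\pi_k=n_k/n,\qquad N=n_0n_1/n\in[n_1/2,\,n_1].$$
The features $x_i\in\mathbb R^p$ are independent with laws $P_{y_i}$, and they form the rows of the matrix $\mathbf X$. Write $E_k$ and $\mu_k$ for expectation and mean under $P_k$, and let $\delta=\mu_1-\mu_0$. An unlabelled vector norm is Euclidean, and $t_\pm=\max(\pm t,0)$.

Let $z_i=y_i+U_i$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the features. With $\rho_\tau(t)=t\{\tau-\mathbb I(t<0)\}$, QuanDA computes
$$(\hat\alpha,\hat\beta)\in\arg\min_{\alpha,\beta}\ \frac1n\sum_{i=1}^n\rho_\tau(z_i-\alpha-x_i^\top\beta)+\lambda\|\beta\|_1 .\tag{1}$$
It predicts class 1 when $\hat g(x)=\hat\alpha-1+x^\top\hat\beta$ is positive, so its specificity is $P_0(\hat g\le0)$.

We also consider *integrated QuanDA*, which minimizes the expectation of the objective in (1) over the $U_i$. This is convolution-smoothed quantile regression (Fernandes et al., 2021; Tan et al., 2022) with a fixed uniform kernel. All results below hold for every choice of minimizer.

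### 2.2 From the check loss to a margin loss

Put $w_i=1-U_i$ if $y_i=0$ and $w_i=U_i$ if $y_i=1$. For $g(x)=\alpha-1+x^\top\beta$, $n$ times the objective in (1) equals, up to a constant,
$$L(g)=(1-\tau)\sum_{y_i=0}g(x_i)-\tau\sum_{y_i=1}g(x_i)+L_0(g)+L_1(g)+n\lambda\|\beta\|_1,\tag{2}$$
where
$$L_0(g)=\sum_{y_i=0}\{-g(x_i)-w_i\}_+,\qquad L_1(g)=\sum_{y_i=1}\{g(x_i)-w_i\}_+ .$$
The terms $L_0$ and $L_1$ charge only *correctly* classified observations, and they carry no class weights. When $n_0\gg n_1$, it is therefore expensive to classify a sizeable part of the majority correctly. The linear terms reward a lower intercept only when $\tau<\pi_0$. This is the source of the phase transition.

### 2.3 From rank scores to efficiency

Let $\Lambda=n\lambda$, $V=n\tau(1-\tau)$ and $\mathcal D=\{r\in[\tau-1,\tau]^n:\sum_ir_i=0\}$. After the intercept is minimized out, both estimators minimize
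$$Q(\beta)=\max_{r\in\mathcal D}\{\Psi(r)-r^\top\mathbf X\beta\}+\Lambda\|\beta\|_1.\tag{3}$$
For QuanDA, $\Psi(r)=r^\top z$, and $r$ is the vector of centered regression rank scores (Gutenbrunner and Jurečková, 1992). For integrated QuanDA, $\Psi(r)=r^\top y-\|r\|^2/2$, because the derivative of $t\mapsto E\rho_\tau(t+U)$ is $t+\tau$ clipped to $[\tau-1,\tau]$.

Suppose $n\tau$ is an integer, and let $r^0$ maximize $\Psi$ on $\mathcal D$. Put
$$T=\min\{n_0(1-\tau),\,n_1\tau\}\le N,\qquad R=\|r^0\|.$$
For QuanDA, $r^0_i$ equals $\tau$ at the $n(1-\tau)$ largest $z_i$ and $\tau-1$ elsewhere, so $R^2=V$. For integrated QuanDA, $r_i^0=(T/N)(y_i-\pi_1)$, so $R^2=T^2/N$. In both cases $y^\top r^0=T$, and the squared correlation between $r^0$ and the labels is
$$e=\frac{T^2}{NR^2}=\begin{cases}\exp(-|\operatorname{logit}\tau-\operatorname{logit}\pi_0|)&\text{for QuanDA},\\ 1&\text{for integrated QuanDA}.\end{cases}\tag{4}$$
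We shall see that $eN$ is the effective sample size for variable selection.

## 3 Theoretical Studies

### 3.1 The phase transition

We first let the imbalance grow, under the following conditions.

- (C1) The dimension $p$ and the laws $P_0,P_1$ are fixed. The law $P_0$ has a density, $P_1$ has finite second moments, and $\delta\ne0$.
- (C2) There is $\nu>0$ such that, for every $u\ne0$ and some $h(u)\in(0,\infty)$,
$$\lim_{t\to\infty}t^{-\nu}\log P_0\{u^\top(X-\mu_0)<-t\}=-h(u)^{-\nu}.$$
- (C3) $n_1\to\infty$, $\pi_1\to0$, $(1-\tau)/\pi_1\to c\in(0,\infty)$, and $\lambda/\pi_1\to\lambda_0$ with $0\le\lambda_0<\min(c,1)\|\delta\|_\infty$.

Condition (C2) covers Gaussian laws, finite Gaussian mixtures and independent Laplace coordinates. With $h(0)=0$, the function $h$ is positively homogeneous and, by a union bound, subadditive. It is thus the support function of a convex body, in the spirit of the sample limit sets of Davis et al. (1988), and in particular it is continuous. In (C3), the Bayes level has $c=1$, and $n_1$ may grow arbitrarily slowly. The bound on $\lambda_0$ keeps the penalty from removing the slope.

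**Theorem 3.1.** *Assume (C1)–(C3).*

*(a) If $c\le1$, the specificity of QuanDA tends to zero in probability. Moreover, $\hat\beta\ne0$ with probability tending to one, and $J(\hat\beta)\to\max_{u\ne0}J(u)$ in probability, where*
$$J(u)=\frac{c\,u^\top\delta-\lambda_0\|u\|_1}{h(u)} .$$

*(b) If $c>1$, then for both QuanDA and integrated QuanDA the coefficients of $\hat g/\pi_1$ converge in probability to those of the unique minimizer $f_c$ of*
$$\Gamma(f)=\tfrac12E_0f(X)_-^2+(c-1)a-\beta^\top\delta+\lambda_0\|\beta\|_1,\qquad f(x)=a+\beta^\top(x-\mu_0).$$
*The slope of $f_c$ is nonzero, and $P_0(f_c<0)>0$. Among laws satisfying the conditions, $f_c$ is continuous in $(P_0,P_1)$ for the quadratic Wasserstein distance.*

Without a penalty, $J$ is Fisher's criterion with the standard deviation of the score replaced by the scale of its *lower* tail. False positives come from the upper tail, so the fit uses the wrong side of the majority class.

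For example, let the majority features be independent asymmetric Laplace variables with left and right scales $\kappa_j^-$ and $\kappa_j^+$. Then $h(u)=\max_j\max(\kappa_j^-u_j,-\kappa_j^+u_j)$, by Chernoff's bound in one direction and by considering a single coordinate in the other. If $\lambda_0=0$ and all $\delta_j>0$, the limiting weights are proportional to $1/\kappa_j^-$. They depend neither on the sizes of the $\delta_j$ nor on the right tails.

**Corollary 3.2.** *Let $P_k=\mathcal N(\mu_k,\Sigma)$ with $\Sigma$ positive definite, and put $\theta=\Sigma^{-1}\delta$ and $\Delta^2=\delta^\top\theta>0$. Assume (C3) with $\lambda_0=0$.*

*(a) Let $c\le1$. For every unit vector $v$ with $v^\top\delta>0$ there is a covariance matrix $\Sigma'$ with the following property. For every $\varepsilon\in(0,1)$, if $P_0$ is replaced by $(1-\varepsilon)P_0+\varepsilon\mathcal N(\mu_0,\Sigma')$, then QuanDA satisfies $\hat\beta/\|\hat\beta\|\to v$ in probability.*

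*(b) Let $c>1$. The limiting rule is $\theta^\top(x-\mu_0)>t\Delta$, where $c=1+\Delta\{t+\phi(t)/\Phi(t)\}$ and $\phi,\Phi$ are the standard normal density and distribution function. It is the Bayes rule for balanced error exactly when*
$$c=c^*(\Delta):=1+\Delta^2/2+\Delta\,\phi(\Delta/2)/\Phi(\Delta/2).$$

For $p\ge2$, the vector $v$ in (a) can be nearly orthogonal to $\delta$, which makes the limiting AUC arbitrarily close to $1/2$. Re-estimating the cut-off therefore does not repair the fit. By contrast, Owen's logistic limit tends to $\theta$ as $\varepsilon\to0$, since the cumulant generating functions converge.

*Remark 1.* Tang et al. average the coefficients over ten jitter draws. Theorem 3.1 also holds for the average of any fixed number of fits at the same $(\tau,\lambda)$. In part (a), the reason is that the proof places each fit in the convex cones $\{g:g(\mu_0)>t\|\beta\|\}$ and $\{\beta\ne0:J(\beta)\ge j\}$, for $t>0$ and $0<j<\max J$.

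### 3.2 The efficiency of a quantile level

We now turn to high dimensions, where every quantity may depend on $n$.

- (C4) $P_k=\mathcal N(\mu_k,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The vector $\theta=\Sigma^{-1}\delta$ has support $S$ of size $s\ge1$.
- (C5) $p\to\infty$, $s=o(N)$ and $\Delta^2=\delta^\top\theta=o\{\log(n/N)\}$. Also, $n\tau$ is an integer and $|\operatorname{logit}\tau-\operatorname{logit}\pi_0|$ is bounded.

Condition (C5) allows any bounded $\Delta$ when $\pi_1\to0$, and any class proportions when $\Delta\to0$. Put
$$\sigma=\operatorname{sign}(\theta_S),\quad \Omega=\Sigma_{SS}^{-1},\quad \Sigma_{j|S}=1-\Sigma_{jS}\Omega\Sigma_{Sj},\quad \ell=\Lambda/R .$$

**Theorem 3.3.** *Assume (C4) and (C5), and consider either estimator with its value of $e$ from (4). Suppose that for some fixed $\varepsilon\in(0,1)$ and some sequence $\omega\to\infty$ with $\omega\ge\sqrt{2\log s}$,*
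$$\ell\,(1-|\Sigma_{jS}\Omega\sigma|)\ge(1+\varepsilon)\sqrt{2\Sigma_{j|S}\log p}\qquad(j\notin S),\tag{5}$$
$$(1-\varepsilon)\sqrt{eN}\,|\theta_j|\ge\ell\,\sigma_j(\Omega\sigma)_j+(1+\varepsilon)\,\omega\sqrt{\Omega_{jj}}\qquad(j\in S).\tag{6}$$
*Then $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\theta)$ with probability tending to one.*

The factor $e$ cannot be improved, even by choosing $\lambda$ from the data.

**Theorem 3.4.** *Assume (C4) and (C5), with $\Sigma=\operatorname{diag}(\Sigma_{SS},I)$ and $\log(s\log n)=o(\log p)$. Consider QuanDA, and suppose that $eN\|\delta\|_\infty^2\le(2-\varepsilon)\log p$ for a fixed $\varepsilon>0$. Then, with probability tending to one and simultaneously for all $\lambda\ge0$, every nonzero solution $\hat\beta$ selects a feature outside $S$.*

**Corollary 3.5.** *Assume (C4) and (C5), with $\Sigma=\operatorname{diag}(\Sigma_{SS},I)$ and $\log(s\log n)=o(\log p)$. Let $\delta_S=d\sigma$ with $d>0$, and suppose that either $\Sigma=I$ or $(s,\Sigma_{SS},\sigma)$ is fixed. Fix $\varepsilon>0$.*

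*(a) If $eNd^2\ge(2+\varepsilon)\log p$, either estimator recovers $S$ with probability tending to one, for a suitable deterministic $\lambda$.*

*(b) If $eNd^2\le(2-\varepsilon)\log p$, the probability that QuanDA recovers $S$ for some $\lambda$ tends to zero.*

*(c) If $\Sigma=I$ and $Nd^2\le(2-\varepsilon)\log p$, the worst-case recovery probability of every procedure tends to zero.*

When $\pi_1\to0$ and $(1-\tau)/\pi_1\to c$, the efficiency of QuanDA tends to $\min(c,1/c)$. It is fully efficient only at $c=1$, whereas Theorem 3.1 gives a stable limit only for $c>1$. Integrated QuanDA has both properties for every $c>1$.

## 4 Numerical Illustrations

This section evaluates the formulas above; it contains no simulations. The designs of Tang et al. have $200$ training observations, $p=10{,}000$, $s=5$ and $d=1.4$, and their covariance matrices have the form required in Corollary 3.5. Table 1 gives the efficiency at points of their tuning grid.

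Table 1: The efficiency (4) of QuanDA as a function of $\tau-\pi_0$, and the signal strength relative to the selection threshold.

| $\pi_0$ | $-0.04$ | $-0.02$ | $0$ | $0.02$ | $0.04$ | $Nd^2/(2\log p)$ |
|---|---|---|---|---|---|---|
| 0.85 | 0.75 | 0.86 | 1 | 0.85 | 0.70 | 2.71 |
| 0.90 | 0.68 | 0.81 | 1 | 0.78 | 0.57 | 1.92 |
| 0.95 | 0.53 | 0.70 | 1 | 0.59 | 0.19 | 1.01 |

Small changes in the level are costly under strong imbalance, and their most imbalanced design lies almost exactly at the first-order threshold. For their autoregressive design with correlation $0.5$, we have $\Delta\approx2.14$ and $c^*(\Delta)\approx3.85$. At this level, which gives the Bayes rule in the unpenalized limit, QuanDA has efficiency $0.26$ and integrated QuanDA has efficiency $1$.

## 5 Conclusion and Limitations

The Bayes level is the best level for selecting features with QuanDA, but it lies in a phase where the cut-off degenerates and the direction is unstable. Integrating the jitter removes the cost of leaving that phase.

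Theorem 3.1 concerns fixed dimension and gives no rate of convergence. Condition (C2) excludes bounded supports and polynomial tails. The selection results require Gaussian classes with moderate separation, and the converse requires independent noise features. We have not analyzed the cross-validated level or the small ridge term used in the experiments of Tang et al., so our results make no claim about their reported scores.

# Supplementary Material

We write "w.h.p." for "with probability tending to one". The symbols $C,c_1,c_2,\dots$ denote positive constants, which may differ between proofs.

## S1 Proofs of Theorem 3.1 and Corollary 3.2

Translate the features so that $\mu_0=0$. Write $g(x)=a+\beta^\top x$ and $\|g\|=|a|+\|\beta\|$. Then (2) becomes
$$L(g)=n_1\{(c_n-1)a-\beta^\top\delta_n+(\lambda/\pi_1)\|\beta\|_1\}+L_0(g)+L_1(g).\tag{7}$$
Here $c_n=(1-\tau)/\pi_1\to c$, and $\delta_n=\tau\bar x_1-\pi_0c_n\bar x_0\to\delta$ in probability, where $\bar x_k$ is the sample mean of class $k$. For the integrated estimator, $L$ is replaced by its expectation over the $w_i$.

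Applying (C2) to the signed coordinate vectors gives
$$P_0(\|X\|>t)\le\exp(-c_1t^\nu)\quad\text{for large }t.\tag{8}$$

**Lemma S1.1.** *Under (C1)–(C3), for either estimator and any $c$, $L(\pi_1f)/(n\pi_1^2)\to\Gamma(f)$ in probability, uniformly on bounded sets of affine functions.*

*Proof.* The first term of (7) gives the last three terms of $\Gamma$. For uniform $w$, we have $E(t-w)_+\le t_+^2/2$, with equality when $t\le1$, and $E(t-w)_+^2\le|t|^3/3$.

By dominated convergence, the mean of $L_0(\pi_1f)/(n\pi_1^2)$ tends to $E_0f_-^2/2$. Its variance is at most $n\pi_1^3E_0|f|^3/(n\pi_1^2)^2=O(1/n_1)$. The nonnegative term $L_1(\pi_1f)/(n\pi_1^2)$ has mean at most $\pi_1E_1f^2\to0$. Integrating over the $w_i$ preserves means and does not increase variances.

This proves pointwise convergence. For convex random functions, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). $\square$

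The next lemma compares two directions at all scales and sample sizes at once.

**Lemma S1.2.** *Assume (C2), and let $0<h(v)<h(u_0)$. There are $\eta>0$ and a function $\epsilon(t_0)$, not depending on $n$ and tending to zero as $t_0\to\infty$, such that with probability at least $1-\epsilon(t_0)$,*
$$L_0\{b(t+v^\top x)\}\le L_0\{b(t+u^\top x)\}\quad\text{for all }b>0,\ t\ge t_0,\ \|u-u_0\|\le\eta .$$

*Proof.* Choose $\kappa>1$ with $\kappa^2h(v)<h(u_0)$. Put $A=-v^\top X$ and $B=-u_0^\top X-\eta\|X\|$, so that $B\le-u^\top X$ whenever $\|u-u_0\|\le\eta$. We have
$$P_0(B>\kappa q)\ge P_0(-u_0^\top X>\kappa^2q)-P_0\{\eta\|X\|>\kappa(\kappa-1)q\}.$$
If $\eta$ is small enough, (8) makes the last term at most half of the preceding one for all large $q$. By (C2), for large $q$,
$$P_0(A>q)/P_0(B>\kappa q)\le\exp(-c_2q^\nu).$$

Order the majority observations by increasing $w_i$; their features remain i.i.d. Consider the random walk with steps $\mathbb I(A_i>q)-\mathbb I(B_i>\kappa q)$. Its up and down probabilities $p_+<p_-$ are obtained by subtracting the same number from $P_0(A>q)$ and $P_0(B>\kappa q)$. By the gambler's ruin formula, it ever reaches $+1$ with probability at most $p_+/p_-\le\exp(-c_2q^\nu)$.

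Take a union bound over $q=t_0\kappa^j$, $j\ge0$, and use monotonicity between consecutive grid points. For large $t_0$, outside an event of probability at most $\epsilon(t_0)=\sum_j\exp\{-c_2(t_0\kappa^j)^\nu\}$,
$$\#\{i:w_i\le\xi,\ A_i>q\}\le\#\{i:w_i\le\xi,\ B_i>q\}\quad\text{for all }\xi\ge0,\ q\ge t_0.$$
Finally,
$$\{b(A_i-t)-w_i\}_+=\int_0^\infty\mathbb I(w_i\le\xi,\ A_i>t+\xi/b)\,d\xi ,$$
and the same identity holds for $B_i$. Summing over $i$ proves the lemma. $\square$

*Proof of Theorem 3.1(b).* By (C2), a nonzero affine function is either a positive constant or negative with positive $P_0$-probability. Since $c>1$, the convex function $\Gamma$ tends to infinity along every ray, and so it has a minimizer $f$. Stationarity in $a$ gives $E_0f_-=c-1$, so $P_0(f<0)>0$.

The function $t\mapsto t_-^2$ is not affine on any nondegenerate interval with a negative endpoint. Hence any other minimizer agrees with $f$ almost surely on $\{f<0\}$. Because $P_0$ has a density, the two affine functions coincide.

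At a constant function, the smooth part of $\Gamma$ has $\beta$-gradient $-\delta$. As $\|\delta\|_\infty>\lambda_0$, no constant is a minimizer.

Minimizers of locally uniformly convergent convex functions converge to the unique minimizer of the limit. With Lemma S1.1, this gives the convergence of $\hat g/\pi_1$. It also gives continuity, because quadratic Wasserstein convergence of the class laws implies pointwise convergence of $\Gamma$. $\square$

*Proof of Theorem 3.1(a).* Write $\hat g(x)=\hat a+\hat\beta^\top x$.

*Step 1: the decision boundary escapes to infinity.* Fix $t_0>0$ and let $\mathcal G=\{g:a\le t_0\|\beta\|\}$. We show that $\hat g\notin\mathcal G$ w.h.p.

Every $g\in\mathcal G$ with $\|g\|=1$ is bounded above by a negative constant on some bounded set of positive $P_0$-probability. Nearby functions have the same property on the same set. By compactness, there are $c_3>0$ and finitely many sets $\mathcal A_l$ of positive probability such that each $g\in\mathcal G$ satisfies $g\le-2c_3\|g\|$ on some $\mathcal A_l$. For $g\in\mathcal G$ with $\|g\|\ge K\pi_1$, it follows that
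$$L_0(g)\ge c_3\|g\|\min_l\#\{i:y_i=0,\ x_i\in\mathcal A_l,\ w_i\le c_3K\pi_1\}\ge c_4Kn_1\|g\| .$$
The last inequality holds w.h.p., with $c_4$ independent of $K$, because the counts are binomial with means of order $Kn_1\to\infty$. The first term of (7) is at least $-Cn_1\|g\|$ w.h.p. For a large fixed $K$, all such $g$ therefore have $L(g)>0=L(0)$.

It remains to exclude $\|\hat g\|\le K\pi_1$. For $c\le1$, the function $\Gamma$ has no minimizer. Indeed, a minimizer would satisfy $E_0f_-=c-1\le0$ and so be constant, which the gradient argument in part (b) excludes. Hence some $f'$ has $\Gamma(f')<\min_{\|f\|\le K}\Gamma(f)$, and Lemma S1.1 gives $\|\hat g\|>K\pi_1$ w.h.p.

Since $t_0$ was arbitrary, there is a deterministic sequence $\epsilon_n\downarrow0$ such that w.h.p.
$$\hat a>0,\qquad\|\hat\beta\|\le\epsilon_n\hat a.\tag{9}$$
The specificity is then at most $P_0(\|X\|\ge1/\epsilon_n)\to0$.

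*Step 2: the minority term is locally linear.* Let $\psi(t)=\min(t_+,1)$. Half-spaces form a VC class and $E_1\|X\|<\infty$. The uniform law of large numbers thus gives, uniformly over affine $g$,
$$n_1^{-1}\sum_{y_i=1}\mathbb I\{w_i<g(x_i)\}(1,x_i)=E_1[\psi\{g(X)\}(1,X)]+o_P(1),$$
and likewise with $\le$ in place of $<$. For $a>0$ we have $|\psi\{a(1+t)\}-\psi(a)|\le|t|$. The right side is therefore $\psi(a)(1,\delta)+o_P(1)$, uniformly over $a>0$ and $\|\beta\|\le C\epsilon_na$.

The right derivative of $L$ in $a$ at $\hat g$ is nonnegative, and the contribution of $L_0$ to it is nonpositive. Hence $c-1+\psi(\hat a)\ge o_P(1)$. The left derivative of $t\mapsto L(t\hat g)$ at $t=1$ is nonpositive, and the contributions of $L_0$ and the penalty are nonnegative. Dividing by $n_1\hat a$ and using (9) gives $c-1+\psi(\hat a)\le o_P(1)$. Thus $\psi(\hat a)\to1-c$ in probability.

Put $\chi(u)=c\,u^\top\delta-\lambda_0\|u\|_1$, and let $\tilde g(x)=\hat a+\tilde\beta^\top x$ with $\|\tilde\beta\|\le C\epsilon_n\hat a$. By convexity,
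$$L_1(\tilde g)-L_1(\hat g)\le\sum_{y_i=1}\mathbb I\{w_i<\tilde g(x_i)\}(\tilde\beta-\hat\beta)^\top x_i .$$
Substituting in (7) gives, uniformly in such $\tilde\beta$,
$$L(\tilde g)-L(\hat g)\le L_0(\tilde g)-L_0(\hat g)+n_1\{\chi(\hat\beta)-\chi(\tilde\beta)+o_P(1)\|\tilde\beta-\hat\beta\|\}.\tag{10}$$

*Step 3: comparison of directions.* Let $v_*$ be a unit maximizer of $J=\chi/h$. By (C3), $\chi(v_*)>0$. If $\hat\beta=0$, take $\tilde\beta$ to be a positive multiple of $v_*$ so small that $L_0(\tilde g)=0$. Then the right side of (10) is negative w.h.p., contradicting optimality. So $\hat\beta\ne0$ w.h.p.

Fix $\varepsilon>0$ and let $\mathcal K=\{u:\|u\|=1,\ J(u)\le J(v_*)-\varepsilon\}$. For $u_0\in\mathcal K$, choose a positive multiple $v$ of $v_*$ with $h(v)$ slightly smaller than $h(u_0)$. Then $\chi(v)=h(v)J(v_*)>\chi(u_0)$. On a neighborhood of $u_0$, the difference $\chi(v)-\chi(u)$ is bounded below by a positive constant and Lemma S1.2 applies. Finitely many of these neighborhoods cover $\mathcal K$.

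Suppose $\hat\beta/\|\hat\beta\|$ lies in one of them, and take $\tilde\beta=\|\hat\beta\|v$. Lemma S1.2 with $b=\|\hat\beta\|$ and $t=\hat a/b\ge1/\epsilon_n$ gives $L_0(\tilde g)\le L_0(\hat g)$ w.h.p. Again the right side of (10) is negative. Therefore $\hat\beta/\|\hat\beta\|\notin\mathcal K$ w.h.p. $\square$

*Proof of Corollary 3.2.* (a) Put $\Sigma'=C\{\delta\delta^\top/(v^\top\delta)+I-vv^\top\}$. This matrix is positive definite, satisfies $\Sigma'v=C\delta$, and dominates $\Sigma$ for large $C$. The mixture then satisfies (C2) with $\nu=2$ and $h(u)=(2u^\top\Sigma'u)^{1/2}$. By the Cauchy–Schwarz inequality, $J$ is maximized only in the direction of $\Sigma'^{-1}\delta=v/C$.

(b) Let $f(x)=(\theta^\top x-t\Delta)/\Phi(t)$. Gaussian integration gives
$$E_0f_-=\Delta\{t+\phi(t)/\Phi(t)\},\qquad E_0(f_-X)=-\delta.$$
The first expression is continuous in $t$, with limits $0$ and $\infty$ at the two ends of the line. Choose $t$ so that it equals $c-1$. Then $\nabla\Gamma(f)=0$, so $f=f_c$. The Bayes rule for balanced error corresponds to $t=\Delta/2$. $\square$

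## S2 Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

Under (C5), $V$, $T$ and $R^2$ are all of order $N$, and $N\to\infty$. The vertices of $\mathcal D$ have $n(1-\tau)$ entries equal to $\tau$ and the rest equal to $\tau-1$. Hence $\|r\|^2\le V$ and $\|r\|_1\le2V$ on $\mathcal D$, and $|\Psi|\le4V$ there. Since $\theta$ is supported on $S$, we have $\theta_S=\Omega\delta_S$, $\Delta^2=\delta_S^\top\Omega\delta_S$ and $\delta_j=\Sigma_{jS}\Omega\delta_S$.

We use the following standard consequence of the min–max inequality of Gordon (1985) and Gaussian concentration. Let $G$ be an $m_1\times m_2$ standard Gaussian matrix, and let $\mathcal E\subset\mathbb R^{m_1}$ be a finite set of vectors of common norm $\varrho$. With probability at least $1-\exp(-t^2/2)$,
$$\min_{\|v\|=1}\max_{r\in\mathcal E}r^\top Gv\ge E\max_{r\in\mathcal E}r^\top\xi-\varrho(\sqrt{m_2}+t),\qquad\xi\sim\mathcal N(0,I).\tag{11}$$
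Let $\gamma(m)$ be the expected maximum of $m$ independent standard normals. It satisfies $\gamma(m)\ge c_1\sqrt{\log m}$ and $\gamma(m)\sim\sqrt{2\log m}$.

**Lemma S2.1.** *Assume (C4) and (C5), fix $\varepsilon>0$, and let $b\in\mathbb R^S$ be deterministic with $b^\top\Omega b\le N^2\Delta^2$. W.h.p., there is $r'\in\mathcal D$ with $\mathbf X_S^\top r'=b$ such that every $r\in\mathcal D$ with $\Psi(r)\ge\Psi(r')$ satisfies*
$$y^\top r\ge(1-\varepsilon)T,\qquad\|r\|\le(1+\varepsilon)R.\tag{12}$$

*Proof.* For $r\in\mathcal D$, write
$$M(r):=\Omega^{1/2}\mathbf X_S^\top r=(y^\top r)\Omega^{1/2}\delta_S+G^\top r,$$
where $G$ is an $n\times s$ standard Gaussian matrix independent of $z$. The first term has norm at most $2N\Delta$.

Apply (11) to the vertex set $\mathcal E$ of $\mathcal D$, with $t=N^{1/4}$. Let $k=n\min(\tau,1-\tau)$, which is of order $N$. By symmetry, the expectation in (11) is the expected sum of the $k$ largest of $n$ standard normals. Splitting the coordinates into $k$ blocks bounds it below by $k\gamma(\lfloor n/k\rfloor)\ge2c_2N\sqrt{\log(n/N)}$.

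By (C5), both $2N\Delta$ and $\sqrt V(\sqrt s+t)$ are of smaller order. Thus, w.h.p., the support function of the convex set $M(\mathcal D)$ is at least $c_2N\sqrt{\log(n/N)}$ in every unit direction, and $M(\mathcal D)$ contains the centered ball of that radius.

Fix a small $\eta>0$. Since $r^0$ is independent of $G$,
$$\|\Omega^{1/2}b-(1-\eta)M(r^0)\|\le2N\Delta+O_P(\sqrt{Ns})=o_P\{N\sqrt{\log(n/N)}\}.$$
So, w.h.p., this vector equals $\eta M(r'')$ for some $r''\in\mathcal D$. Then $r'=(1-\eta)r^0+\eta r''$ satisfies $\mathbf X_S^\top r'=b$. By concavity, $\Psi(r')\ge\Psi(r^0)-8\eta V$. Now let $r\in\mathcal D$ satisfy $\Psi(r)\ge\Psi(r')$.

For integrated QuanDA, strong concavity gives $\|r-r^0\|^2\le16\eta V$. Also $|y^\top(r-r^0)|\le\sqrt N\|r-r^0\|$, because $r-r^0$ sums to zero. These bounds give (12) for small $\eta$.

For QuanDA, $\|r\|\le\sqrt V=R$ always. Let $q$ separate the $n(1-\tau)$ largest $z_i$ from the others. Then
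$$\sum_i|r_i^0-r_i|\,|z_i-q|=\Psi(r^0)-\Psi(r)\le8\eta V.$$
Splitting the minority observations according to whether $|z_i-q|\le\sqrt\eta$ gives
$$T-y^\top r\le\#\{i:y_i=1,\ |z_i-q|\le\sqrt\eta\}+8\sqrt\eta\,V .$$
By the Glivenko–Cantelli theorem, the count is at most $3\sqrt\eta\,n_1$ w.h.p., uniformly in $q$. This gives (12) for small $\eta$. $\square$

*Proof of Theorem 3.3.* We combine the primal–dual witness construction of Wainwright (2009) with the device of leaving out one predictor (El Karoui et al., 2013).

Summing (6) over $j\in S$ and applying Cauchy–Schwarz gives
$$\ell\,\sigma^\top\Omega\sigma\le\sqrt{eN}\,\sigma^\top\theta_S\le\sqrt{eN}\,\Delta\sqrt{\sigma^\top\Omega\sigma}.$$
Since $R\sqrt{eN}=T\le N$, Lemma S2.1 applies to $b=\Lambda\sigma$.

For $B\subseteq S$, let $r^B$ maximize $\Psi$ on $\{r\in\mathcal D:\mathbf X_B^\top r=\Lambda\sigma_B\}$, and put $r^B=r^0$ if this set is empty. The maximizer is almost surely unique, because $\Psi$ is either strictly concave or linear with a coefficient vector that has a density given $\mathbf X$. Thus $r^B$ is a function of $(z,\mathbf X_B)$. The vector $r'$ of Lemma S2.1 is feasible for every $B$. Hence, w.h.p., all these problems are feasible and all the $r^B$ satisfy (12). We work on this event.

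Define
$$F(\beta_S)=\max_{r\in\mathcal D}\{\Psi(r)-r^\top\mathbf X_S\beta_S\}+\Lambda\sigma^\top\beta_S .$$
By linear or quadratic programming duality, $F$ attains its minimum, which equals $\Psi(r^S)$.

*Active features.* Fix $j\in S$, and put $r=r^{S\setminus j}$ and $D_j=\sigma_j\mathbf X_j^\top r-\Lambda$. The $j$th column of $\mathbf X_S\Omega$ is a constant vector plus $\theta_jy+\sqrt{\Omega_{jj}}\,\xi_j$, where $\xi_j\sim\mathcal N(0,I_n)$ is independent of $(z,\mathbf X_{S\setminus j})$. The vector $\mathbf X_S^\top r-\Lambda\sigma$ vanishes outside coordinate $j$. Multiplying it by the $j$th row of $\Omega$ gives
$$\Omega_{jj}D_j=|\theta_j|\,y^\top r-\Lambda\sigma_j(\Omega\sigma)_j+\sigma_j\sqrt{\Omega_{jj}}\,\xi_j^\top r .$$
By independence and a union bound, $|\xi_j^\top r|<\omega\|r\|$ for all $j\in S$, except with probability at most $s\exp(-\omega^2/2)/\omega\to0$. Then (6) and (12) give $D_j>0$.

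In particular $r\ne r^S$, and uniqueness implies $\Psi(r)>\Psi(r^S)$. Whenever $\sigma_j\beta_j\le0$, we therefore have
$$F(\beta_S)\ge\Psi(r)-\sigma_j\beta_jD_j>\min F .$$
Hence every minimizer of $F$ has sign vector $\sigma$.

*Inactive features.* For $j\notin S$, the column $\mathbf X_j$ is a constant vector plus $\mathbf X_S\Omega\Sigma_{Sj}+\sqrt{\Sigma_{j|S}}\,\xi_j$, where $\xi_j\sim\mathcal N(0,I_n)$ is independent of $(z,\mathbf X_S)$. W.h.p., $|\xi_j^\top r^S|<\sqrt{2\log p}\,\|r^S\|$ for all such $j$. By (5) and (12), $|\mathbf X_j^\top r^S|<\Lambda$.

*Conclusion.* For every $\beta$, (3) gives
$$Q(\beta)\ge\Psi(r^S)+\sum_j\{\Lambda|\beta_j|-\beta_j\mathbf X_j^\top r^S\}\ge\min F,$$
and the last inequality is strict unless $\beta_{S^c}=0$. A minimizer of $F$, padded with zeros, attains this bound. So every minimizer of $Q$ is supported on $S$. Since $F\le Q$ on such vectors, it also minimizes $F$ and has sign vector $\sigma$ on $S$. $\square$

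*Proof of Theorem 3.4.* Suppose that for some $\Lambda$ there is a solution $\hat\beta\ne0$ supported on $S$. We derive incompatible bounds on $\Lambda$, on events that do not depend on $\Lambda$.

*Upper bound.* From (3),
$$Q(0)\ge Q(\hat\beta)\ge Q(0)+(\Lambda-\|\mathbf X_S^\top r^0\|_\infty)\|\hat\beta\|_1.$$
Each $\mathbf X_j^\top r^0$ has law $\mathcal N(T\delta_j,V)$, so
$$\Lambda\le\|\mathbf X_S^\top r^0\|_\infty\le\sqrt V\{\sqrt{eN}\,\|\delta\|_\infty+O_P(\sqrt{\log2s})\}.\tag{13}$$

*Lower bound.* The optimality conditions for (1) provide $r\in\mathcal D$ with $\|\mathbf X^\top r\|_\infty\le\Lambda$, where $r_i=\tau$ at positive residuals and $r_i=\tau-1$ at negative ones. The points $(x_{iS},z_i)\in\mathbb R^{s+1}$ are almost surely in general position, so at most $s+1$ residuals vanish. Therefore
$$\|r\|^2=V-\sum_i(\tau-r_i)(r_i+1-\tau)\ge V-(s+1)/4=V\{1-o(1)\}.$$

The positive residuals are cut out by a half-space in $\mathbb R^{s+1}$. By Sauer's lemma, there are at most $(n+1)^{s+2}$ possibilities for this set. There are at most $n^{s+1}$ choices for a set of $s+1$ indices containing the zero residuals. Hence $r$ lies in one of at most $(n+1)^{2s+3}$ subspaces of dimension at most $s+2$, and this family is determined by $(z,\mathbf X_S)$.

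We have $\mathbf X_{S^c}^\top r=Wr$, where $W$ is a $(p-s)\times n$ standard Gaussian matrix independent of the family. Put $K=\lceil(2s+3)\log(n+1)\rceil$, so that $\log K=o(\log p)$. Let $\mathcal E\subset\mathbb R^{p-s}$ consist of the vectors with $K$ entries equal to $1/K$ and the rest zero. Apply (11) to the restriction of $W$ to each subspace, with $\varrho=K^{-1/2}$ and $t=2\sqrt K$. The expectation in (11) is at least $\gamma(\lfloor(p-s)/K\rfloor)$, by splitting into $K$ blocks. A union bound shows that, with probability at least $1-\exp(-K)$,
$$\Lambda\ge\|Wr\|_\infty\ge\{\gamma(\lfloor(p-s)/K\rfloor)-3\}\|r\|\ge\{1-o(1)\}\sqrt{2V\log p}.$$
As $\log s=o(\log p)$ and $eN\|\delta\|_\infty^2\le(2-\varepsilon)\log p$, this contradicts (13) w.h.p. $\square$

*Proof of Corollary 3.5.* (a) Here $\theta_S=d\Omega\sigma$, so $|\theta_j|=d\,\sigma_j(\Omega\sigma)_j$. In both cases considered, $\sigma_j(\Omega\sigma)_j/\sqrt{\Omega_{jj}}$ is bounded below by a positive constant. Take
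$$\ell=(1+\varepsilon')\sqrt{2\log p},\qquad\omega=\sqrt{2\log s}+(\log p)^{1/4}=o(\sqrt{\log p}).$$
For a small fixed $\varepsilon'$, conditions (5) and (6) hold eventually with $\varepsilon'$ in place of $\varepsilon$, and Theorem 3.3 applies.

(b) This follows from Theorem 3.4, since $\|\delta\|_\infty=d$.

(c) Take $\mu_0=-\pi_1\delta$ and all signs positive. Then $\sqrt N(\bar x_1-\bar x_0)\sim\mathcal N(\sqrt N\delta,I)$ is sufficient. Reveal $s-1$ active features, and place the last one uniformly among the remaining coordinates. The Bayes procedure selects the largest remaining coordinate. The active coordinate is at most $\sqrt{(2-\varepsilon)\log p}+O_P(1)$, while the largest inactive one is $\{1+o_P(1)\}\sqrt{2\log p}$. The Bayes success probability therefore tends to zero, and it bounds the worst-case success probability of every procedure. $\square$
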